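# Quadratic convergence for nonconvex maximum eigenvalue programs under growth of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function subject to $\lambda_1(\mathcal F(x))\le 0$. Noll and Apkarian proved local quadratic convergence of a projected Newton method, given the limiting eigenvalue multiplicity, linear independence of the constraint gradients and second-order sufficiency. We replace these hypotheses by a growth condition of any order below $p+1$, for $\mathcal F$ of class $\mathcal C^{p,1}$. A primal Newton method, which uses $p$ derivatives, linear algebra and a sufficiently small rank tolerance, then converges locally Q-quadratically. For non-isolated minima this holds near an open dense part of the solution set. Lagrange multipliers need not exist, and $\mathcal F$ need not be analytic. A combination with a feasible descent method finds the tolerance automatically. For methods without memory that use $p$ derivatives, neither the smoothness assumption nor the order two can be improved.

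**Key words.** Eigenvalue optimization, nonlinear semidefinite programming, quadratic convergence, Hölderian growth, deflation, degeneracy.

## 1. Introduction

We study second-order methods for the eigenvalue programs

$$\text{minimize}\quad f(x)=\lambda_1(\mathcal F(x)),\quad x\in\mathbb R^n,\tag{1}$$

and

$$\text{minimize}\quad c^\top x\quad\text{subject to}\quad f(x)=\lambda_1(\mathcal F(x))\le 0,\tag{2}$$

where $\mathcal F:\mathbb R^n\to\mathbb S^m$ is smooth and $c\neq0$. Program (1) amounts to minimizing $t$ subject to $\lambda_1(\mathcal F(x)-tI)\le0$, so we work with (2).

Newton methods for these programs were developed by Overton [20] and by Shapiro and Fan [22]. Oustry [19] and Noll and Apkarian [17] combined them with bundle methods. Our starting point is [17, Theorem 1], which gives local quadratic convergence to a minimum $\bar x$ of (2) under three hypotheses. An oracle supplies the multiplicity of $\lambda_1(\mathcal F(\bar x))$. The smooth program obtained by fixing this multiplicity has linearly independent constraint gradients. That program also satisfies the second-order sufficient condition.

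Later work has relaxed these hypotheses separately. Bareilles, Iutzeler and Malick [3] identify the multiplicity near nondegenerate minima. Yamakawa [23] obtains quadratic convergence under the strict Robinson condition and second-order sufficiency. Feng, Ding and Li [8] and Bao, Ding, Feng and Li [2] work with weakened forms of these conditions, but retain both a constraint qualification and a second-order condition at a multiplier. For nonlinear programs, stabilized SQP needs only second-order sufficiency at a multiplier [9].

Under growth conditions, the rates known to us are lower. Anitescu [1] obtains order $3/2$ for nonlinear programs under quadratic growth and the Mangasarian–Fromovitz condition. Gebken and Ulbrich [10] treat a much wider class of nonsmooth functions. With $p$ derivatives and growth of order $p$, their serious steps reach any R-order below $(p+1)/p$. Both methods solve possibly nonconvex subproblems.

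We obtain Q-order two from growth alone. Suppose $\mathcal F$ is of class $\mathcal C^{p,1}$, let $S$ be the local solution set, and assume that near $\bar x$

$$f(x)\ \ge\ \mu\operatorname{dist}(x,S)^\gamma\qquad\text{whenever } c^\top x\le c^\top\bar x,\tag{3}$$

with $\mu>0$ and $0<\gamma<p+1$. Theorem 1 shows that a primal Newton iteration, with a sufficiently small rank tolerance, converges Q-quadratically near every point of an open dense subset of $S$. This subset contains all isolated points of $S$.

The hypothesis we actually use is weaker than (3). For $p=2$ it follows from the hypotheses of [17, Theorem 1]. For every $p$ it follows from *any* sufficient optimality condition that involves only the derivatives of order at most $p$ at $\bar x$. Theorem 2 removes the need to choose the tolerance, given a feasible starting point, a bounded level set and a Lipschitz constant for $\mathcal F'$. Our constants depend on the problem through certain spectral gaps, and we show that growth and Lipschitz constants alone cannot control them.

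The method builds on deflation, which is classical for singular roots of polynomial and analytic systems [18,16]. It is related to Boardman's Jacobian extensions [6]. See [12] for non-isolated roots and [11] for numerical rank decisions. In that theory the number of deflations is bounded by algebraic invariants such as the multiplicity [16]. The closest work in optimization is that of Izmailov and Solodov [13], who identify the rank of degenerate equality constraints by a singular value decomposition, assuming second-order sufficiency at a multiplier. Newton steps with a truncated pseudo-inverse are due to Ben-Israel [4]; see also Zeng [24].

What we add is a deflation that involves neither multipliers nor the unknown optimal value, and a proof that $p-1$ rounds suffice under real growth of order below $p+1$. The proof follows the flow of a vector field, a device familiar from the theory of sufficient jets [15].

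Section 3 introduces the growth condition and Section 4 the method. Section 5 links the two. Local convergence is proved in Section 6, and the combined algorithm is analyzed in Section 7. Section 8 shows what cannot be improved.

## 2. Notation

The space $\mathbb S^m$ of symmetric matrices carries the scalar product $X\bullet Y=\operatorname{tr}(XY)$, and eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. We use the Euclidean norm for vectors and the Frobenius norm for matrices and linear maps. $B(x,R)$ is a closed ball. A map is of class $\mathcal C^{k,\alpha}$ if its $k$th derivative is locally $\alpha$-Hölder.

Except in Section 8, $p\ge1$ is a fixed integer and $\mathcal F$ is of class $\mathcal C^{p,1}$. The letter $E$ always stands for one of the two subspaces $\mathbb R^n$ and $c^\perp$.

We use the following standard fact [14, Ch. II]. If $A(x)$ is a symmetric matrix of class $\mathcal C^{k,1}$, and a group of eigenvalues of $A(z)$ is separated from the others, then the spectral projector of that group is of class $\mathcal C^{k,1}$ near $z$. Its derivatives up to order $k$ at a point are given by explicit formulas in those of $A$ and the spectral decomposition at that point.

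## 3. The growth condition

By a *solution set* we mean a nonempty, locally closed set $S$ of local minima of (2) on which $c^\top x$ is constant. A single local minimum is an example. Since $c\ne0$, we have $f=0$ on $S$. For $z\in S$, let $r(z)$ be the multiplicity of the eigenvalue $0$ of $\mathcal F(z)$.

**Definition 1.** *A solution set $S$ satisfies $(G_p)$ if the following holds for every $z\in S$. Whenever $x_j\to z$, $x_j\ne z$, and*

$$c^\top x_j\le c^\top z,\qquad \max_{i\le r(z)}|\lambda_i(\mathcal F(x_j))|=O(\|x_j-z\|^{p+1}),\tag{4}$$

*we have $\operatorname{dist}(x_j,S)=o(\|x_j-z\|)$.*

For $S=\{\bar x\}$ this says that no such sequence exists. The condition concerns only points at which all $r(z)$ leading eigenvalues are very small.

For comparison, recall the smooth program used in [17, Theorem 1]:

$$\text{minimize}\ \ c^\top x\quad\text{subject to}\quad\hat\lambda(X)\le0,\quad h(X)=0,\quad\mathcal F(x)-X=0.\tag{5}$$

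Here $\hat\lambda$ is the mean of the $r(\bar x)$ leading eigenvalues. The equations $h=0$ describe locally the manifold $\mathcal M$ of matrices whose largest eigenvalue has multiplicity $r(\bar x)$.

**Proposition 1.** *Let $\bar x$ be a local minimum of (2).*

1. *If $p\ge2$ and (5) satisfies the second-order sufficient condition at $(\bar x,\mathcal F(\bar x))$ for some Lagrange multiplier, then $\{\bar x\}$ satisfies $(G_p)$.*
2. *Suppose $\bar x$ remains a local minimum whenever $\mathcal F$ is replaced by a $\mathcal C^{p,1}$ map with the same derivatives of orders $0,\dots,p$ at $\bar x$. Then $\{\bar x\}$ satisfies $(G_p)$.*
3. *Let $\bar x$ be optimal in an open neighborhood $U$, and let $S$ be the set of feasible $x\in U$ with $c^\top x=c^\top\bar x$. If (3) holds on $U$ with $\gamma<p+1$, then $S$ satisfies $(G_p)$.*

*Proof.* For items 1 and 2, suppose that $x_j$ satisfies (4) with $z=\bar x$, and put $t_j=\|x_j-\bar x\|>0$.

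1) Let $X_j=\mathcal F(x_j)$. Replacing the $r(\bar x)$ leading eigenvalues of $X_j$ by zero gives a point of $\mathcal M$ at distance $O(t_j^3)$. Hence all constraint functions of (5) are $O(t_j^3)$ at $(x_j,X_j)$. Along a subsequence, $(x_j-\bar x,X_j-\mathcal F(\bar x))/t_j$ tends to some $w\neq0$. This $w$ annihilates all constraint gradients, so by the KKT equations it is a critical direction. The Lagrangian at $(x_j,X_j)$ exceeds its value at the solution by at most $O(t_j^3)$. Its Hessian is therefore nonpositive on $w$, a contradiction.

2) Choose $M$ with $f(x_j)<Mt_j^{p+1}$. The map $\mathcal F(x)-M\|x-\bar x\|^{p+1}I$ is of class $\mathcal C^{p,1}$ and has the same derivatives as $\mathcal F$ at $\bar x$ up to order $p$. For this map each $x_j$ is strictly feasible. A small move from $x_j$ along $-c$ gives a feasible point with value below $c^\top\bar x$, a contradiction.

3) From (3) and (4) we get $\operatorname{dist}(x_j,S)=O(\|x_j-z\|^{(p+1)/\gamma})$, and $(p+1)/\gamma>1$. ∎

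**Example.** Minimize $x_3$ with

$$\mathcal F(x)=\begin{pmatrix}x_1^2-x_2^2-x_3&2x_1x_2\\2x_1x_2&x_2^2-x_1^2-x_3\end{pmatrix}.$$

Then $f(x)=x_1^2+x_2^2-x_3$, so (3) holds at $\bar x=0$ with $\gamma=2$. The constraint gradients of (5) are dependent. Every entry of $\mathcal F$ is harmonic in $(x_1,x_2)$, so for every multiplier the Hessian of the Lagrangian has trace zero on the critical plane $x_3=0$. Thus $(G_2)$ holds, although no multiplier satisfies a second-order sufficient condition. The program of minimizing $x_1$ subject to $\|x\|^2\le0$ satisfies $(G_2)$ and has no Lagrange multiplier at all.

## 4. Deflation

Fix a tolerance $\theta>0$. Let $P(x)$ be the spectral projector of $\mathcal F(x)$ for the eigenvalues greater than $-\theta$, and put

$$g_1(x)=\mathcal F(x)P(x).$$

Given $g_\ell$, let $J_\ell=g_\ell'$. Let $\Pi_\ell^E(x)$ be the orthogonal projector onto the span of those right singular vectors of the restriction $J_\ell(x)|_E$ whose singular values are less than $\theta$. Zero singular values are included. For $\ell<p$, define

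$$g_{\ell+1}=\big(g_\ell,\ J_\ell\Pi_\ell^{\mathbb R^n},\ J_\ell\Pi_\ell^{c^\perp}\big).\tag{6}$$

We call $x$ *admissible* if $-\theta$ is not an eigenvalue of $\mathcal F(x)$ and, successively for $\ell=1,\dots,p$, the number $\theta$ is not a singular value of either $J_\ell(x)|_E$. Admissible points form an open set. On this set $g_\ell$ is of class $\mathcal C^{p+1-\ell,1}$, and $\Pi^E_\ell$ is of class $\mathcal C^{p-\ell,1}$. The construction gives, for $\ell<p$,

$$\|g_\ell\|\le\|g_{\ell+1}\|,\qquad\|J_\ell w\|\le\|J_{\ell+1}w\|,\qquad\|J_\ell\Pi^E_\ell w\|\le\|g_{\ell+1}\|\,\|w\|,\tag{7}$$

and also

$$\theta\,\|(I-\Pi_\ell^E)w\|\le\|J_\ell w\|\qquad(w\in E).\tag{8}$$

Write $G=g_p$, $J=J_p$ and $\Pi=\Pi_p^{\mathbb R^n}$. Let

$$J^\dagger=(J^\top J+\Pi)^{-1}(I-\Pi)J^\top$$

be the pseudo-inverse of $J$ truncated at $\theta$. The maps $J$, $\Pi$ and $J^\dagger$ are locally Lipschitz on the admissible set, and

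$$J^\dagger J=I-\Pi,\qquad \Pi J^\dagger=0,\qquad\|J^\dagger w\|\le\|w\|/\theta.\tag{9}$$

> **Local algorithm for (2)**
>
> 1. At the current iterate $x$, evaluate $\mathcal F(x),\dots,\mathcal F^{(p)}(x)$.
> 2. Compute $G(x)$ and $J(x)$ from (6).
> 3. Replace $x$ by $x_+=x-J^\dagger(x)G(x)$ and repeat.
>
> **Fig. 1.**

A step requires the spectral decomposition of $\mathcal F(x)$ and singular value decompositions of matrices with at most $n$ columns. The map $G$ has $\frac12m(m+1)(2n+1)^{p-1}$ components, so the work is polynomial in $m$ and $n$ for fixed $p$.

We now describe the construction for small $\theta$. Let $S$ be a solution set and $z\in S$. Define maps $g_\ell^z$ near $z$ without any tolerance, as follows. For $g_1^z$, use the projector of the $r(z)$ leading eigenvalues. Given $g^z_\ell$, put

$$n_\ell^E(z)=\dim\big(E\cap\ker (g_\ell^z)'(z)\big),$$

and form $g^z_{\ell+1}$ as in (6), using the projectors of the $n_\ell^E(z)$ smallest singular values. The *symbol* of $z$ is

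$$\sigma(z)=\big(r(z),\,n_1^{\mathbb R^n}(z),\,n_1^{c^\perp}(z),\dots,n_p^{\mathbb R^n}(z),\,n_p^{c^\perp}(z)\big).$$

Let $\theta_*(z)\in(0,\infty]$ be the least of the moduli of the nonzero eigenvalues of $\mathcal F(z)$ and the nonzero singular values of all $(g_\ell^z)'(z)|_E$, $\ell\le p$. The *regular part* $S_0$ of $S$ consists of the points near which $\sigma$ is constant on $S$.

**Lemma 1.** *Let $z\in S$ and $0<\theta<\theta_*(z)$.*

1. *The point $z$ is admissible. For all $\ell\le p$ we have $g_\ell=g_\ell^z$ near $z$ and $g_\ell(z)=0$, and $\Pi_\ell^E(z)$ projects onto $E\cap\ker J_\ell(z)$.*
2. *For $z'\in S$ near $z$ we have $\sigma(z')\le\sigma(z)$ lexicographically. If equality holds, then $\theta<\theta_*(z')$.*
3. *The set $S_0$ is open and dense in $S$, and it contains the isolated points of $S$.*

*Proof.* 1) At $z$ the tolerance separates the zero eigenvalues and singular values from the nonzero ones. By continuity it selects the same numbers of them near $z$. The claims follow by induction on $\ell$.

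2) For $z'\in S$ near $z$, the matrix $\mathcal F(z')$ has exactly $r(z)$ eigenvalues in $[-\theta,0]$, all greater than $-\theta$. Hence $r(z')\le r(z)$. In case of equality these eigenvalues vanish, and $g_1^{z'}=g_1$ near $z'$.

Suppose now that $g_\ell^{z'}=g_\ell$ near $z'$. The map $J_\ell(z')|_E$ has exactly $n_\ell^E(z)$ singular values in $[0,\theta]$, all less than $\theta$. So $n^E_\ell(z')\le n^E_\ell(z)$ for both choices of $E$. If both are equalities, these singular values vanish and, when $\ell<p$, $g_{\ell+1}^{z'}=g_{\ell+1}$ near $z'$. Induction gives both assertions.

3) Openness and the claim on isolated points follow from the definition. In a nonempty relatively open subset of $S$, choose a point with the smallest symbol. By item 2 it belongs to $S_0$. ∎

## 5. The kernel of the deflated Jacobian

The next lemma is the main step. It shows that every direction left undetermined by $p-1$ deflations is tangent to a curve along which the leading eigenvalues vanish to order $p+1$.

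**Lemma 2.** *Let $z\in S$ and $0<\theta<\theta_*(z)$, and let $u\in E\cap\ker J(z)$ be a unit vector. Then there is a curve $x(t)\in z+E$ such that, as $t\downarrow0$,*

$$x(t)=z+tu+O(t^2),\qquad g_1(x(t))=O(t^{p+1}).$$

*Proof.* We drop the superscript $E$. Define vector fields near $z$ by

$$\xi_p(x)=u,\qquad\xi_\ell(x)=\Pi_\ell(x)\,\xi_{\ell+1}(x)\quad(\ell=p-1,\dots,1).$$

They are Lipschitz, take values in $E$ and have norm at most one. By (7), $u\in\ker J_\ell(z)$ for every $\ell$. Lemma 1 therefore gives $\xi_\ell(z)=u$.

The last inequality of (7) yields

$$\|J_\ell\,\xi_\ell\|\le\|g_{\ell+1}\|\qquad(1\le\ell\le p-1).\tag{10}$$

Let $1\le j<\ell\le p-1$. Since $\xi_{j+1}-\xi_j=(I-\Pi_j)\xi_{j+1}$, we obtain from (8), (7) and (10) that

$$\theta\|\xi_{j+1}-\xi_j\|\le\|J_j\xi_{j+1}\|\le\|J_{j+1}\xi_{j+1}\|\le\|g_{j+2}\|\le\|g_{\ell+1}\|.$$

Summing over $j$ gives $\|\xi_1-\xi_\ell\|\le(\ell-1)\|g_{\ell+1}\|/\theta$. Together with (10), this shows that near $z$

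$$\|J_\ell\,\xi_1\|\le C\|g_{\ell+1}\|\qquad(1\le\ell\le p-1).\tag{11}$$

Let $x(t)$ solve $\dot x=\xi_1(x)$ with $x(0)=z$. Then $x(t)\in z+E$ and $x(t)=z+tu+O(t^2)$. The map $g_p$ is of class $\mathcal C^{1,1}$, with $g_p(z)=0$ and $J_p(z)u=0$. Hence $g_p(x(t))=O(t^2)$. Since $g_\ell(z)=0$, estimate (11) gives

$$\|g_\ell(x(t))\|\le C\int_0^t\|g_{\ell+1}(x(s))\|\,ds.$$

Descending induction yields $g_\ell(x(t))=O(t^{p+2-\ell})$, and $\ell=1$ is the claim. ∎

The reason for using two subspaces in (6) appears in the following proof.

**Lemma 3.** *Suppose $S$ satisfies $(G_p)$. Let $z\in S$ and $0<\theta<\theta_*(z)$. Then every $u\in\ker J(z)$ satisfies $\operatorname{dist}(z+tu,S)=o(t)$ as $t\downarrow0$.*

*Proof.* We may assume $\|u\|=1$. Near $z$, the norm of $g_1$ bounds the moduli of the $r(z)$ leading eigenvalues of $\mathcal F$.

Suppose first that $c^\top u\ne0$. Changing the sign of $u$, we may assume $c^\top u<0$. The curve of Lemma 2 for $E=\mathbb R^n$ then satisfies (4) along every sequence $t_j\downarrow0$, for large $j$. By $(G_p)$, $\operatorname{dist}(z+tu,S)=o(t)$. This is impossible, because $S\subset z+c^\perp$.

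Hence $u\in c^\perp$. The curve of Lemma 2 for $E=c^\perp$ has $c^\top x(t)=c^\top z$, so it satisfies (4). Now $(G_p)$ gives the claim. ∎

## 6. Local convergence

**Theorem 1.** *Let $\mathcal F$ be of class $\mathcal C^{p,1}$, and let $S$ be a solution set of (2) satisfying $(G_p)$. Let $\bar x$ belong to the open dense subset $S_0$ of $S$, and let $0<\theta<\theta_*(\bar x)$. Then there are $\rho,K>0$ such that, for every $x_0\in B(\bar x,\rho)$, the algorithm of Figure 1 is well defined and its iterates converge to a point $x^*\in S$, with*

$$\|x_{i+1}-x^*\|\le K\|x_i-x^*\|^2\qquad(i\ge0).$$

*Moreover, $\|x_i-\bar x\|\le3\|x_0-\bar x\|$ and $\operatorname{dist}(x_i,S)\le4^{-i}\operatorname{dist}(x_0,S)$. Every isolated point $\bar x$ of $S$ is covered, and in that case $x^*=\bar x$.*

*Proof.* By Lemma 1 we can choose $R>0$ such that the ball $B=B(\bar x,2R)$ has the following properties. All its points are admissible, and $J$ and $\Pi$ are Lipschitz on it with a constant $L_1>0$. The set $S\cap B$ is closed, and $\theta<\theta_*(z)$ for all $z\in S\cap B$. If $\bar x$ is isolated in $S$, we also arrange that $S\cap B=\{\bar x\}$.

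Let $x\in B(\bar x,R)$. It has a nearest point $z$ in $S$, and $z\in B$. Put $\delta=\|x-z\|$. For $u\in\ker J(z)$, Lemma 3 gives

$$\|x-z\|\le\|x-z-tu\|+o(t).$$

Hence $(x-z)^\top u\le0$. As $\ker J(z)$ is a subspace, $x-z$ is orthogonal to it. In other words,

$$\Pi(z)(x-z)=0.\tag{12}$$

Since $G(z)=0$, we have $G(x)=J(x)(x-z)+w$ with $\|w\|\le L_1\delta^2/2$. By (9) and (12),

$$x_+-z=\Pi(x)(x-z)-J^\dagger(x)w=\big(\Pi(x)-\Pi(z)\big)(x-z)-J^\dagger(x)w.$$

Therefore

$$\|x_+-z\|\le K_0\delta^2,\qquad K_0=L_1+\frac{L_1}{2\theta}.\tag{13}$$

Take $\rho=\min\{R/3,\,1/(4K_0)\}$ and write $\delta_i=\operatorname{dist}(x_i,S)$. Induction using (13) gives

$$\delta_{i+1}\le K_0\delta_i^2\le\tfrac14\delta_i,\qquad\|x_{i+1}-x_i\|\le\tfrac54\delta_i,\qquad\|x_{i+1}-\bar x\|\le\|x_0-\bar x\|+\tfrac53\delta_0\le R.$$

So the iterates are well defined and converge to some $x^*\in S\cap B$. Summing the step lengths from $i+1$ on, we obtain

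$$\|x_{i+1}-x^*\|\le\tfrac53\delta_{i+1}\le\tfrac53K_0\delta_i^2\le\tfrac53K_0\|x_i-x^*\|^2.$$

The remaining estimates are contained in the induction. ∎

**Remark.** With $p=2$, Proposition 1 shows that Theorem 1 applies under the hypotheses of [17, Theorem 1], even after linear independence is dropped. As usual for a quadratic rate, $\mathcal F''$ is taken to be Lipschitz. The multiplicity is not supplied, since every sufficiently small tolerance recovers it. If linear independence does hold, the least-squares multipliers of (5) at $(x,\mathcal F(x))$ are Lipschitz functions of $x$. Attaching them to our iterates gives a Q-quadratically convergent primal-dual sequence, as in [17].

## 7. Combined algorithm

We now join the Newton steps to a first-order method, and let the algorithm search for the tolerance. Assume that $\mathcal F'$ is Lipschitz on $\mathbb R^n$ with a known constant $L>0$. This holds, for instance, for bilinear matrix inequalities. Define

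$$\chi(x)=-\min_{d\in\mathbb R^n}\Big[\max\big\{c^\top d,\ \lambda_1(\mathcal F(x)+\mathcal F'(x)d)\big\}+\tfrac L2\|d\|^2\Big],\tag{14}$$

and let $d(x)$ be the minimizer in this convex program. This is a standard optimality function; see [21]. Since $d(x)$ is locally bounded, $\chi$ is locally Lipschitz.

At a feasible point $x$ we have $\chi(x)\ge0$. Equality holds exactly when $d=0$ solves (14), that is, when there are $\tau\ge0$ and $Y\succeq0$ with

$$\tau+\operatorname{tr}Y=1,\qquad\tau c+\mathcal F'(x)^\star Y=0,\qquad Y\bullet\mathcal F(x)=0.$$

Such a point is a *Fritz John point*. Every local minimum is one.

Let $\nu(k)$ be the exponent of $2$ in the integer $k\ge1$. The algorithm in Figure 2 tries one run of Newton steps before each Cauchy step. It abandons the run if a test fails, as in the watchdog technique [7].

> **Combined algorithm for (2).** Start with a feasible point $y_1$ and $k=1$.
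>
> 1. Put $\theta=2^{-\nu(k)}$, $x_0=y_k$ and $i=0$.
> 2. Go to step 5 if $\mathcal F(x_i)$ has an eigenvalue in $[-2\theta,-\theta/2]$. Do the same if some $J_\ell(x_i)|_E$, examined in the order $\ell=1,\dots,p$, has a singular value in $[\theta/2,2\theta]$.
> 3. Go to step 5 if $\max\{\|G(x_i)\|,\ f(x_i),\ \chi(x_i),\ c^\top(x_i-y_k)\}>2^{-i}$.
> 4. Put $x_{i+1}=x_i-J^\dagger(x_i)G(x_i)$, increase $i$ and go to step 2.
> 5. Put $y_{k+1}=y_k+d(y_k)$, increase $k$ and go to step 1.
>
> **Fig. 2.**

**Theorem 2.** *Let $\mathcal F$ be of class $\mathcal C^{p,1}$, with $\mathcal F'$ being $L$-Lipschitz. Let $y_1$ be feasible, and suppose the feasible points with $c^\top y\le c^\top y_1$ form a bounded set. Then exactly one of the following occurs.*

1. *For some $k$ the Newton run is never abandoned. Its iterates converge Q-quadratically to a Fritz John point $x^*$ with $c^\top x^*\le c^\top y_k$.*
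2. *Every run is abandoned. All accumulation points of $(y_k)$ are Fritz John points, and none of them lies in the regular part of a solution set satisfying $(G_p)$.*

*Proof.* 1) Suppose a run is infinite, and put $s_i=x_{i+1}-x_i$. By step 3 and (9), $\|s_i\|\le\|G(x_i)\|/\theta\le2^{-i}/\theta$. Hence $x_i$ converges to some $x^*$.

By step 2, $-\theta$ is not an eigenvalue of $\mathcal F(x^*)$. So $J_1$ is continuous near $x^*$, and by step 2 again $\theta$ is not a singular value of $J_1(x^*)|_E$. Continuing over $\ell$, we find that $x^*$ is admissible. Step 3 now gives $G(x^*)=0$, $f(x^*)\le0$, $\chi(x^*)\le0$ and $c^\top x^*\le c^\top y_k$. In particular, $x^*$ is a Fritz John point.

To obtain the rate, put $v_i=G(x_i)+J(x_i)s_i$. By (9), $J^\dagger(x_i)v_i=0$. Moreover $G(x_{i+1})=v_i+O(\|s_i\|^2)$ and $v_i=O(\|G(x_i)\|)$. Therefore

$$s_{i+1}=-\big(J^\dagger(x_{i+1})-J^\dagger(x_i)\big)v_i+O(\|s_i\|^2)=O\big(\|s_i\|\,\|G(x_i)\|\big).$$

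It follows that $\|s_{i+1}\|\le\|s_i\|/2$ for large $i$. Since $\|G(x_i)\|=O(\|x_i-x^*\|)$, we get

$$\|x_{i+1}-x^*\|\le2\|s_{i+1}\|=O(\|G(x_i)\|^2)=O(\|x_i-x^*\|^2).$$

2) Suppose every run is finite. By (14) and the Lipschitz continuity of $\mathcal F'$,

$$f(y_{k+1})\le-\chi(y_k),\qquad c^\top(y_{k+1}-y_k)\le-\chi(y_k)-\tfrac L2\|y_{k+1}-y_k\|^2.$$

By induction the $y_k$ are feasible and $c^\top y_k$ is nonincreasing. The sequence is thus bounded, $\chi(y_k)\to0$ and $y_{k+1}-y_k\to0$. All accumulation points are Fritz John points.

Assume that an accumulation point $\bar x$ lies in $S_0$, where $S$ satisfies $(G_p)$. Choose $j\ge0$ such that $\theta=2^{-j}$ satisfies $2\theta<\theta_*(\bar x)$. With this tolerance, the tests in step 2 are passed throughout a neighborhood of $\bar x$.

The four functions in step 3 are Lipschitz near $\bar x$, with a constant $C$ independent of $k$. They are nonpositive at the nearby points of $S$. For $\|G\|$ this follows from Lemma 1, and for the last function from $c^\top\bar x\le c^\top y_k$. By Theorem 1, there is therefore an open ball $W$ about $\bar x$ such that, along any run with tolerance $\theta$ started in $W$, step 2 is passed and the maximum in step 3 is at most

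$$C\,4^{-i}\operatorname{dist}(x_0,S)\le2^{-i}.$$

Such a run is never abandoned.

Finally, any $2^{j+1}$ consecutive integers include one with $\nu(k)=j$. Since $y_{k+1}-y_k\to0$, the point $\bar x$ is also an accumulation point of the $y_k$ with $\nu(k)=j$. One of these lies in $W$, a contradiction. ∎

The next variant also covers accumulation points outside $S_0$. It uses an exhaustive search, so its interest is theoretical.

**Corollary 1.** *Let $(\theta_j,\omega_j)_{j\ge0}$ enumerate $\{1,\frac12,\frac14,\dots\}\times\mathbb Q^n$. In step 1, take $\theta=\theta_{\nu(k)}$ and $x_0=y_k+\omega_{\nu(k)}$. Then Theorem 2 remains true, and in case 2 no accumulation point lies in any solution set satisfying $(G_p)$.*

*Proof.* Only the last part of the proof changes. Let $\bar x\in S$ be an accumulation point. By Lemma 1 there is some $z\in S_0$, and $c^\top z=c^\top\bar x$. As above, there are a dyadic tolerance $\theta$ and an open ball $W$ about $z$ from which no run with that tolerance is abandoned. Choose $j$ with $\theta_j=\theta$ and $\bar x+\omega_j\in W$. Then $y_k+\omega_j\in W$ for some $k$ with $\nu(k)=j$, a contradiction. ∎

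**Remark.** If $\mathcal F$ is of class $\mathcal C^\infty$, the enumeration may also run over $p$, with the same proof. Case 2 then excludes every local minimum at which (3) holds with some finite $\gamma$. For real analytic $\mathcal F$ this includes all local minima, by the Łojasiewicz inequality [5, Section 6].

## 8. Limits of the result

We first show that, for methods without memory based on $p$ derivatives, the class $\mathcal C^{p,1}$ cannot be replaced by $\mathcal C^{p,\alpha}$ with $\alpha<1$. The same statement shows that the order two cannot be raised.

**Proposition 2.** *Let $p\ge1$, $0<\alpha\le1$ and $\beta>1+\alpha$. There is no map $T$ such that*

$$|T(x,\mathcal F(x),\dots,\mathcal F^{(p)}(x))-\bar x|=O(|x-\bar x|^\beta)\qquad(x\to\bar x)$$

*holds for every program (2) with $n=1$, $m=2$, $c=1$ and $\mathcal F\in\mathcal C^{p,\alpha}$, at every isolated local minimum $\bar x$ satisfying (3) with $\gamma=p$.*

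*Proof.* Suppose $T$ exists. We use maps $\mathcal F=\operatorname{diag}(\phi,-\phi)$, for which $f=|\phi|$, and write $T_\phi(x)$ for the resulting iterate. For $a\in[0,1]$ let $\phi_a(x)=(x-a)^p$. For each $a$ there is an integer $N$ such that

$$|T_{\phi_a}(x)-a|\le N|x-a|^\beta\qquad\text{for }|x-a|\le1/N.$$

Since $[0,1]$ is uncountable, one $N$ serves along a sequence $a_j\to a^*$ with $a_j\neq a^*$. Put $e_j=|a_j-a^*|^{1/(1+\alpha)}$ and $x_j=a^*+e_j$. Passing to a subsequence, we may assume $e_{j+1}\le e_j/4$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and has support in $[-\frac12,\frac12]$. Define

$$\phi(x)=\phi_{a^*}(x)+\sum_j\psi\Big(\frac{x-x_j}{e_j}\Big)\big(\phi_{a_j}(x)-\phi_{a^*}(x)\big).$$

The terms of the sum have disjoint supports. For $k\le p+1$, the $k$th derivative of the $j$th term is $O(e_j^{p+\alpha-k})$. Hence $\phi\in\mathcal C^{p,\alpha}$ and $\phi(x)=(x-a^*)^p+O(|x-a^*|^{p+\alpha})$. So $a^*$ is an isolated local minimum with growth of order $p$.

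Near $x_j$ we have $\phi=\phi_{a_j}$, and $|x_j-a_j|\le2e_j$. For large $j$ it follows that

$$|T_\phi(x_j)-a^*|\ge e_j^{1+\alpha}-N(2e_j)^\beta.$$

This is not $O(e_j^\beta)$, a contradiction. ∎

The constants in Theorem 1 depend on the gap $\theta_*(\bar x)$. The last example shows that growth and Lipschitz constants cannot replace it.

**Example.** Let $n=m=1$, $c=1$ and $0<\varepsilon\le1/16$. With $\psi$ as above, consider the two maps

$$\mathcal F_a(x)=x^2-a^2\psi(x/\varepsilon),\qquad a\in\{0,\varepsilon^{3/2}\}.$$

Their derivatives up to order three are bounded on $[-1,1]$, independently of $\varepsilon$. The minimum is $\bar x=-a$, and $\mathcal F_a(x)\ge(x+a)^2$ for $x\le-a$. Thus (3) holds with $\mu=1$ and $\gamma=2$ in both cases.

The two maps coincide near $x=\varepsilon$, a point within $2\varepsilon$ of both minima. Any step computed from derivatives at that point misses one of the two minima by at least $\varepsilon^{3/2}/2$. A one-step estimate that is uniform over this class therefore has order at most $3/2$, whereas Theorem 1 gives order two for each individual program.

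## References

1. M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.
2. C. Bao, C. Ding, F. Feng, J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362, 2026.
3. G. Bareilles, F. Iutzeler, J. Malick, *Harnessing structure in composite nonsmooth minimization*, SIAM J. Optim., 33 (2023); arXiv:2206.15053.
4. A. Ben-Israel, *A Newton–Raphson method for the solution of systems of equations*, J. Math. Anal. Appl., 15 (1966), pp. 243–252.
5. E. Bierstone, P.D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.
6. J.M. Boardman, *Singularities of differentiable maps*, Publ. Math. IHÉS, 33 (1967), pp. 21–57.
7. R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal, H.C. Pedersen, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Stud., 16 (1982), pp. 1–17.
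8. F. Feng, C. Ding, X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, Math. Programming, 2025.
9. D. Fernández, M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Programming, 125 (2010), pp. 47–73.
10. B. Gebken, M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236, 2026.
11. M. Giusti, J.-C. Yakoubsohn, *Approximation numérique de racines isolées multiples de systèmes analytiques*, Ann. H. Lebesgue, 3 (2020).
12. J.D. Hauenstein, C.W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math., 13 (2013), pp. 371–403.
13. A.F. Izmailov, M.V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.
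14. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1984.
15. T.-C. Kuo, *On $C^0$-sufficiency of jets of potential functions*, Topology, 8 (1969), pp. 167–171.
16. A. Leykin, J. Verschelde, A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.
17. D. Noll, P. Apkarian, *Spectral bundle methods for non-convex maximum eigenvalue functions: second-order methods*, Math. Programming Ser. B, 104 (2005), pp. 729–747.
18. T. Ojika, S. Watanabe, T. Mitsui, *Deflation algorithm for the multiple roots of a system of nonlinear equations*, J. Math. Anal. Appl., 96 (1983), pp. 463–479.
19. F. Oustry, *A second-order bundle method to minimize the maximum eigenvalue function*, Math. Programming, 89 (2000), pp. 1–33.
20. M.L. Overton, *Large-scale optimization of eigenvalues*, SIAM J. Optim., 2 (1992), pp. 88–120.
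21. E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.
22. A. Shapiro, M.K.H. Fan, *On eigenvalue optimization*, SIAM J. Optim., 5 (1995), pp. 552–569.
23. Y. Yamakawa, *Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems*, arXiv:2210.17169, 2022.
24. Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, Math. Comp., 92 (2023).
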